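# Joint Depth: How the Tensor Shape Determines What a Tensor-Train Adapter Can Represent

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensorized adapter reshapes a weight matrix into a tensor and stores it as a tensor train of small rank. The shape is usually chosen by trial. We ask how the set of representable weights depends on this choice. First, we determine, within a factor of 24, the rank that one shape needs to represent every rank-$r$ weight of another. Second, we determine how many degrees of freedom two shapes have in common. For fixed rank and bounded mode sizes, this number is proportional to an arithmetic quantity that we call the joint depth. With $N$ weights, a single base has $\Theta(r^2\log N)$ degrees of freedom. We prove that two multiplicatively independent bases share $r^{5/2}\log\log N$ of them, up to constants and a factor $\log r$, and that all shapes together share $\Theta(r^2\log^*N)$.

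## 1 Introduction

Parameter-efficient fine-tuning adapts a large model through a small set of trainable weights (Hu et al., 2021). The size of this set is especially important for zeroth-order training (Malladi et al., 2023), whose gradient estimates become noisier as the dimension grows. AdaZeta (Yang et al., 2024a) therefore uses adapters stored in the tensor-train (TT) format (Oseledets, 2011; Novikov et al., 2015; Yang et al., 2024b).

These adapters have a hyperparameter that ordinary low-rank adapters lack: the tensor shape. AdaZeta factors the same hidden width, 768, as $8\cdot8\cdot12$ in one projection and as $12\cdot8\cdot8$ in the other, and its appendix leaves the choice of shape to experiment. This raises two questions. How much extra rank compensates for the wrong shape? If the rank is kept fixed, how much of the model survives a change of shape?

The geometry of a single TT format is well studied (Holtz et al., 2012; Borovik et al., 2025). Comparisons between formats usually fix the tensor and change the network connecting its modes (Buczyńska et al., 2015; Ye and Lim, 2018). A change of shape alters the modes themselves, so these comparisons do not apply. Sampled polynomials and exponentials have small rank in every base (Grasedyck, 2010; Khoromskij, 2011), and Ali and Nouy (2020) develop the approximation theory for a fixed base. These works do not count the weights that different bases share.

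The closest results come from automata theory. Cobham (1969) showed that a sequence automatic in two multiplicatively independent bases is eventually periodic. Bell (2006) showed that a sequence regular in two such bases satisfies a linear recurrence. Mol et al. (2018), building on Krebs (2018), gave a finite-prefix version of Cobham's theorem, and Shallit (1996) proved state lower bounds for particular sequences read in the wrong base. In TT language, these results concern trains whose cores are all equal, whereas the cores of an adapter are independent. For independent cores, we know of no published bound on the shared dimension better than the dimension of one format.

We make three contributions:

- We give a formula, accurate within a factor of 24, for the rank needed to convert between any two shapes of the same size. We use it to determine how many shapes a search must try.
- We introduce the joint depth of two shapes and show that it governs their shared dimension. For independent bases we obtain the sharp growth in $N$ and the sharp exponent $5/2$ in the rank.
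- We show that the weights of low rank in every shape have unbounded dimension, which grows like the iterated logarithm of $N$.

## 2 Background

### 2.1 Tensorized Adapters

List the entries of a weight matrix row by row as $v=(v_0,\dots,v_{N-1})\in\mathbb R^N$, where $N\ge2$. A *shape* is a tuple $\mathbf k=(k_1,\dots,k_L)$ of integers $k_i\ge2$, called modes, whose product is at least $N$. If the product exceeds $N$, we pad $v$ with trailing zeros.

Write an index $n$ with mixed-radix digits $n_i\in[0,k_i)$, most significant first. A tensor train of rank $r$ has the form
$$v_n=G_1[n_1]\,G_2[n_2]\cdots G_L[n_L],$$
where the first factors are $1\times r$, the last are $r\times1$, and the others are $r\times r$. We denote the set of these vectors by $\mathcal T(\mathbf k,r)$. For the *base-$k$* shape $(k,\dots,k)$ with $\lceil\log_kN\rceil$ modes, we write $\mathcal T(k,r)$.

### 2.2 Cuts and Unfoldings

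The *cuts* of a shape form the divisibility chain
$$P(\mathbf k)=\{1,\ k_L,\ k_{L-1}k_L,\ \dots,\ k_1\cdots k_L\}.$$
Let $M_p(v)=(v_{ip+j})_{i,j}$ be the matrix obtained by writing $v$ in rows of length $p$, padded with zeros. A tensor has a TT representation of rank $r$ exactly when all its sequential unfoldings have rank at most $r$ (Oseledets, 2011). Thus
$$\mathcal T(\mathbf k,r)=\{v:\operatorname{rank}M_p(v)\le r\text{ for all }p\in P(\mathbf k)\}.\tag{1}$$

Dimension means dimension as a real semialgebraic set. Logarithms are to base 2, and $\log^*N$ is the number of logarithms needed to bring $N$ to at most 1. Two integers are *multiplicatively independent* if no positive power of one is a power of the other.

## 3 Methods

We first reduce the computation of dimension to a covering problem for sets of integers. We then define two arithmetic invariants of a pair of shapes and state the results.

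### 3.1 From Ranks to Covers

A *line at the cut $p$* is either a *block* $[ip,(i+1)p)$ or a residue *class* modulo $p$. These are the rows and columns of $M_p$.

**Lemma 1.** *Let $P$ be any set of positive integers, and let $\mathcal V$ consist of the $v\in\mathbb R^N$ with $\operatorname{rank}M_p(v)\le r$ for all $p\in P$.*

*(a) If $Z\subseteq[0,N)$ is covered by $r$ lines at every $p\in P$, then $\dim\mathcal V\ge|Z|$.*

*(b) There is a set $Z\subseteq[0,N)$ with $|Z|=\dim\mathcal V$ that is covered by $r$ blocks and $r$ classes at every $p\in P$.*

*Proof.* See Appendix B.1. ∎

Up to a factor of two in the rank, the dimension is therefore attained by weights with a fixed sparsity pattern.

### 3.2 Two Invariants of a Pair of Shapes

**Conversion Bound.** For shapes $\mathbf k,\mathbf l$ with product $N$, define
$$S=\max_{q\in P(\mathbf l)}S_q,\qquad S_q=\min\left\{q,\ \frac Nq,\ r\min_{p\in P(\mathbf k)}\Big(\frac{p+q}{\gcd(p,q)}-1\Big)\right\}.\tag{2}$$
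The first two terms are the dimensions of $M_q$. The third measures how far $q$ is from the cuts of $\mathbf k$ in terms of divisibility.

**Joint Depth.** Algorithm 1 repeatedly moves to the next cut of either shape and takes the least common multiple of all cuts passed so far. For two copies of the same unpadded shape, it returns the number of cores.

> **Algorithm 1: Joint depth**
>
> **Input:** $N$ and $P=P(\mathbf k)\cup P(\mathbf l)$.
>
> 1. Set $m_0=1$ and $j=0$.
> 2. If $m_j\ge N$, return $h=j$.
> 3. Let $c_j$ be the smallest element of $P$ greater than $m_j$.
> 4. Set $m_{j+1}=\operatorname{lcm}\{p\in P:p\le c_j\}$, increase $j$, and go to step 2.

### 3.3 Theoretical Analysis

We use the following assumptions where indicated.

**A1:** Both shapes have product exactly $N$.

**A2:** Every mode of both shapes is at most $\kappa$.

We begin with the cost of conversion.

**Theorem 1.** *Under A1, let $s^*$ be the least $s$ such that $\mathcal T(\mathbf k,r)\subseteq\mathcal T(\mathbf l,s)$. Then*
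$$S/24\le s^*\le S.$$

To apply this to shape search, take $N=6^n$ and consider all shapes with product $N$ and modes in $\{2,3\}$. Call a list of them *$(r,s)$-complete* if every vector of rank at most $r$ in any such shape has rank at most $s$ in some listed shape.

**Corollary 1.** *If $\max(r^2,36)\le s\le N^{1/12}$, the shortest $(r,s)$-complete list has $N^{\Theta(1/\log s)}$ members.*

*Proof.* Both statements are proved in Appendix A. ∎

With a constant rank budget, a search that misses no low-rank weight must try polynomially many shapes. We next keep the rank fixed and count the shared degrees of freedom.

**Theorem 2.** *Under A2, let $h$ be the joint depth and let $r\ge3$. For an absolute constant $C$,*
$$h\le\dim\big(\mathcal T(\mathbf k,r)\cap\mathcal T(\mathbf l,r)\big)\le C\kappa^2r^{5/2}h.$$

*Proof.* See Appendix B. ∎

A core has $O(\kappa r^2)$ entries, so one might expect the exponent 2. The next theorem shows that $5/2$ cannot be lowered.

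**Theorem 3.** *Let $k,l\ge2$ be multiplicatively independent and let $r\ge4$. There are an absolute constant $c>0$ and a constant $C_{k,l}$ such that, for $N\ge N_0(k,l,r)$,*
$$c\,\frac{r^{5/2}}{\log r}\log\log N\le\dim\big(\mathcal T(k,r)\cap\mathcal T(l,r)\big)\le C_{k,l}\,r^{5/2}\log\log N.$$

*Proof.* See Appendix C. ∎

Finally, let $\mathcal T_{\rm all}(r)$ be the intersection of $\mathcal T(\mathbf k,r)$ over all shapes, with padding allowed. Its elements have rank at most $r$ for every row length.

**Theorem 4.** *For $r\ge3$,*
$$\Big\lfloor\frac{(r-1)^2}{4}\Big\rfloor\log^*N-O_r(1)\le\dim\mathcal T_{\rm all}(r)\le r^2\log^*N+O_r(1).$$

*Proof.* See Appendix D. ∎

The familiar elements of $\mathcal T_{\rm all}(r)$ are the solutions of linear recurrences of order $r$, which have only $2r$ parameters. Theorem 4 shows that there are many others. For example, consider the positions $1,2,24,48!,\dots$, each the factorial of twice the previous one. Any sequence supported on them has rank at most 3 for every row length, whatever its values.

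## 4 Examples

### 4.1 A Medium-size Layer

AdaZeta lists the shape $(8,8,12,4,4,4)$ for a $768\times64$ matrix. Table 1 evaluates (2) for this shape at rank 5.

| Target shape | Worst cut $q$ | Sufficient rank $S$ |
|---|---|---|
| $(16,16,3,4,4,4)$ | 192 | 15 |
| $(12,8,8,4,4,4)$ | 512 | 20 |
| $(3,16,16,4,4,4)$ | 1024 | 30 |

*Table 1: Ranks that suffice to represent every rank-5 weight of the original shape.*

**Reversing the Factors of 768 Quadruples the Rank.** The value 20 is exact. Each block of length 768 has the form $(A_1x,A_2x,A_3x)$, where $x\in\mathbb R^5$ comes from the first two cores. Choose the last three cores to define an injective map on $\mathbb R^5$. The third core then lets the $A_i$ be arbitrary maps into a common 20-dimensional space, so we can make their 15 columns independent.

Take the first core of rank 5, and let the slices of the second begin with $I,0,0,I$. The states $(x,y)$ of consecutive even and odd blocks then span $\mathbb R^{10}$. The rows of $M_{512}$ are $(A_1x,A_2x)$, $(A_3x,A_1y)$ and $(A_2y,A_3y)$, and they span $5+10+5=20$ dimensions.

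### 4.2 Large-scale Layers

**A Shape and Its Reverse Can Have Very Little in Common.** Let $\mathbf k$ consist of $a$ twos followed by $b$ threes, where $2^a\le3^b<2^{a+1}$, and let $\mathbf l$ be its reverse. The cut $q=2^a$ gives $S>\sqrt{N/2}$, even for $r=1$. Thus a rank-one weight in $\mathbf k$ can need rank $\Omega(\sqrt N)$ in $\mathbf l$, the same order as an arbitrary weight.

For this pair, Algorithm 1 squares $m_j$ up to a constant factor until its last step, so $h=\Theta(\log L)$. At fixed $r\ge3$, each model has dimension $\Theta(L)$ and their intersection has dimension $\Theta(\log L)$. Table 2 collects the general laws.

| Rank at most $r$ in | Order of the dimension |
|---|---|
| One base (known) | $r^2\log N$ |
| Two independent bases | between $\frac{r^{5/2}}{\log r}\log\log N$ and $r^{5/2}\log\log N$ |
| Every shape | $r^2\log^*N$ |

*Table 2: Degrees of freedom for fixed bases, $r\ge4$, and $N$ large relative to $r$.*

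## 5 Conclusion

The effect of the tensor shape is governed by the arithmetic of its cuts. Greatest common divisors determine the rank needed for conversion, and least common multiples determine the shared dimension. A natural next question is the exponent of $r$ for three or more independent bases.

## Limitations

Theorem 3 leaves a factor $\log r$ between its bounds, which we have not removed. The upper bounds in Theorems 2–4 are not numerically informative at current adapter sizes. All results concern exact representation with a fixed ordering of the weights, and we report no fine-tuning experiments.

## Potential Risks

These are worst-case statements. They should not be read as predicting a loss of accuracy on a particular task.

## A Proof of Theorem 1 and Corollary 1

By (1), it suffices to show for each $q\in P(\mathbf l)$ that the maximum of $\operatorname{rank}M_q(v)$ over $\mathcal T(\mathbf k,r)$ lies between $S_q/24$ and $S_q$.

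### A.1 Upper Bound

The bounds $q$ and $N/q$ are immediate. Fix $p\in P(\mathbf k)$ and put $\Lambda=\operatorname{lcm}(p,q)$. The multiples of $p$ and $q$ divide $[0,\Lambda)$ into
$$\frac\Lambda p+\frac\Lambda q-1=\frac{p+q}{\gcd(p,q)}-1$$
pieces.

All translates of one piece by multiples of $\Lambda$ occupy the same position inside their $p$-blocks. The restrictions of $v$ to them therefore span at most $r$ dimensions. These translates also occupy the same position inside their $q$-blocks. Every row of $M_q(v)$ is a sum of such restrictions extended by zero, so its row space has dimension at most $r$ times the number of pieces.

### A.2 Lower Bound

The case $q=N$ is trivial. Otherwise let $p_-\le q<p_+$ be consecutive cuts of $\mathbf k$, and put
$$g_\pm=\gcd(p_\pm,q),\quad k=\frac{p_+}{p_-},\quad e=\frac{g_+}{g_-},\quad w=\Big\lceil\frac q{p_-}\Big\rceil,\quad f=\gcd(e,w),\quad J=\Big\lfloor\frac{k+1}{w+1}\Big\rfloor.$$
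Since $w\le k$ and $w+1\le3q/p_-$, we have $J\ge1$ and $J\ge p_+/(6q)$. For $0\le j<g_+$ define
$$b_j=jw+\lfloor jf/e\rfloor,\qquad\beta_j=b_jp_-+\lfloor j/e\rfloor.$$

**The $\beta_j$ are distinct modulo $g_+$.** Suppose $\beta_j\equiv\beta_{j'}$. Reduction modulo $g_-$ gives $\lfloor j/e\rfloor=\lfloor j'/e\rfloor$. Since $\gcd(p_-,g_+)=g_-$, it follows that $b_j\equiv b_{j'}\pmod e$. Hence $\lfloor jf/e\rfloor$ and $\lfloor j'f/e\rfloor$ are congruent modulo $f$. They differ by less than $f$, so they are equal. Now $e/f$ divides $j-j'$ and $|j-j'|<e/f$, so $j=j'$.

**Construction.** Let $\Lambda=\operatorname{lcm}(p_+,q)$, which divides $N$, and set
$$n=\min\{g_+,\ re,\ J\lceil r/2\rceil,\ JN/\Lambda\},\qquad R=\lceil n/J\rceil.$$
Divide $[0,N)$ into the segments $[c\Lambda,(c+1)\Lambda)$ for $0\le c<R$, extending the last one to $N$. On segment $c$, let $v$ be the indicator of the integers congruent modulo $p_+$ to some $\beta_j$ with $cJ\le j<\min\{(c+1)J,n\}$.

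**Ranks in the shape $\mathbf k$.** At a cut $p\le p_-$, the support of $v$ lies in at most $\lceil n/e\rceil\le r$ classes. At a cut $p\ge p_+$, all rows contained in one segment are equal, and at most $R-1$ rows cross a boundary between segments. The rank is at most $2R-1\le r$. Hence $v\in\mathcal T(\mathbf k,r)$.

**Rank at $q$.** Each segment is a union of $q$-blocks. The $b_j$ used in one segment increase in steps of $w$ or $w+1$, and their range is at most $(J-1)(w+1)\le k-w$. Thus the integers congruent modulo $p_+$ to these $b_jp_-$ are at least $wp_-\ge q$ apart. They are multiples of $g_-$, so adding $\lfloor j/e\rfloor<g_-$ does not change their $q$-blocks.

Every row of $M_q(v)$ therefore has at most one nonzero entry, and the rank equals the number of nonzero columns. Each $j<n$ contributes all $q/g_+$ columns congruent to $\beta_j$ modulo $g_+$. Consequently
$$\operatorname{rank}M_q(v)=\frac{nq}{g_+}\ge\min\Big\{q,\ \frac{rq}{g_-},\ \frac{rp_+}{12g_+},\ \frac N{6q}\Big\}.$$
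Taking $p=p_\pm$ in (2) gives $S_q\le2rq/g_-$ and $S_q\le2rp_+/g_+$. The minimum is thus at least $S_q/24$. ∎

### A.3 Proof of Corollary 1

Identify the cut $2^i3^j$ with $(i,j)$. A shape becomes a monotone lattice path from $(0,0)$ to $(n,n)$.

For the upper bound, let $t=\lfloor\log_6\sqrt s\rfloor\ge1$. Round the coordinates of a path up to multiples of $t$, capped at $n$, and join the resulting points. At most $4^{\lceil n/t\rceil}$ paths arise. Each cut $q$ of the rounded path is a multiple of an original cut $p$ with $q/p\le6^t$. Theorem 1 gives $s^*\le r6^t\le s$, so the rounded paths form a complete list.

For the lower bound, note that $\mathcal T(\mathbf k,r)$ is a polynomial image of a vector space. If finitely many algebraic sets cover it, then one of them contains it. A complete list must therefore include, for each $\mathbf k$, a single $\mathbf l$ with $\mathcal T(\mathbf k,r)\subseteq\mathcal T(\mathbf l,s)$.

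Now let $t$ be the least integer with $2^{t/2}>24s$. The hypotheses give $t\le4\log s\le n$. Place $\lfloor n/t\rfloor$ squares of side $t$ along the diagonal. Consider the $2^{\lfloor n/t\rfloor}$ paths that follow either the upper or the lower boundary of each square and then finish in a fixed way.

Suppose two of them differ on the square from $(c,c)$ to $(c+t,c+t)$. Any $\mathbf l$ has a cut $q=2^i3^j$ with $i+j=2c+t$, and $\min(q,N/q)\ge2^t$. If $i\le j$, consider the path through $(c+t,c)$. Each of its cuts $p=2^{i'}3^{j'}$ has $j'\le c$ or $i'\ge c+t$, so $\max(p,q)/\gcd(p,q)\ge2^{t/2}$. If $i>j$, the same holds for the other path.

For one of the two paths, Theorem 1 gives $s^*\ge2^{t/2}/24>s$. No listed shape serves both, so the list has at least $2^{\lfloor n/t\rfloor}$ members. ∎

## B Proof of Theorem 2

We prove Lemma 1, then a counting lemma for one step of Algorithm 1, and then the theorem.

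### B.1 Proof of Lemma 1

A matrix supported on $r$ lines has rank at most $r$. In case (a), $\mathcal V$ therefore contains every vector supported on $Z$.

For (b) we use leading positions, as in the theory of Gröbner bases. The *lead* of a nonzero vector is its first nonzero position. By Gaussian elimination, a $d$-dimensional subspace has exactly $d$ leads.

Let $d=\dim\mathcal V$, and partition $\mathcal V$ by the exact ranks of the matrices $M_p(v)$. There are finitely many parts, since all $p\ge N$ give the same rank. A finite union of semialgebraic sets has the dimension of its largest member, and a semialgebraic set of dimension $d$ contains a smooth $d$-manifold (Bochnak et al., 1998, §§2.8–2.9). Choose a point $v$ on such a manifold inside one part. Let $Z$ be the set of leads of its tangent space, so that $|Z|=d$.

Fix $p\in P$ and a tangent vector $\dot v$ with lead $ip+j$, where $0\le j<p$. Put $X=M_p(v)$ and $\dot X=M_p(\dot v)$. Along a smooth curve of constant rank, any kernel vector extends to a smooth curve of kernel vectors. Differentiating shows that $\dot X(\ker X)\subseteq\operatorname{im}X$.

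Suppose $j$ is not a lead of the row space of $X$. Then row $i$ of $\dot X$ lies outside that row space, so $(\dot X\phi)_i\ne0$ for some $\phi\in\ker X$. The earlier rows of $\dot X$ vanish, so $i$ is a lead of $\operatorname{im}X$. The row space and the image each have at most $r$ leads, which give the required classes and blocks. ∎

### B.2 A Counting Lemma

Take $Z$ from Lemma 1(b) for the two shapes. At each cut, fix a cover and call its blocks and classes *marked*. We may extend each chain of cuts indefinitely by doubling, since one block covers $Z$ at any cut of size at least $N$.

**Lemma 2.** *Let $p$ be a cut of $\mathbf k$ and $q$ a cut of $\mathbf l$. Put $u=\min(p,q)$ and $M=\operatorname{lcm}(p,q)$, and assume $\max(p,q)\le\kappa u$. Suppose $Y\subseteq Z$ lies in $2r$ intervals of length at most $\kappa M$, and each point of $Y$ lies in a marked class at both $p$ and $q$. Then $|Y|=O(\kappa^2r^{5/2})$.*

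The Chinese remainder theorem alone gives $O(\kappa r^3)$. To improve this, we coarsen a partition of $Y$ and charge deletions to the smaller half of each merge. The coarsening is in the spirit of Marcus and Tardos (2004) and Bonnet et al. (2020).

*Proof.* Divide the integers into consecutive *windows* of length $\lceil M/2\rceil$. The set $Y$ meets at most $2r(2\kappa+1)\le5\kappa r$ windows. If $M<4u$, a window has at most two points in each class modulo $p$, and $|Y|\le10\kappa r^2$. Assume from now on that $M\ge4u$.

**Coordinates.** Give $z\in Y$ the labels $\alpha=z\bmod p$ and $\beta=z\bmod q$. Each label takes at most $r$ values, and a point is determined by its window and its two labels.

Write $g=\gcd(p,q)=\lambda p+\lambda'q$ with integers $\lambda,\lambda'$. Define $x,y\in[0,M)$ by
$$y\equiv\lambda p\lfloor z/g\rfloor,\qquad x\equiv z-y\pmod M.$$
Adding $q$ to $z$ changes the expression for $y$ by $\lambda M$. Adding $p$ changes the expression for $x$ by $\lambda'M$. Hence $x$ depends only on $\alpha$, and $y$ depends only on $\beta$.

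**Cells.** Start with $a=b=u$ and double $b$ and $a$ alternately, as long as the result satisfies $a+b\le M/2$. A *cell* consists of the points of $Y$ with a given window and given values of $\lfloor x/a\rfloor$ and $\lfloor y/b\rfloor$. Two points in one cell satisfy
$$z-z'=(x-x')+(y-y'),\tag{3}$$
because the two sides are congruent modulo $M$ and both have absolute value below $M/2$. In particular, a cell has diameter less than $a+b$.

Put $D=\sqrt r$. As cells merge, we delete points to maintain the following invariant.

> **(I)** Each cell has at most $r$ surviving points. At most $D$ of them share an $\alpha$-label, and at most $D$ share a $\beta$-label.

Initially, two points of a cell that share a label differ by less than $u$, by (3), and are congruent modulo $p$ or $q$. They are therefore equal, and (I) holds.

**One doubling.** Suppose $b$ has just been doubled. The step for $a$ is symmetric and uses the shape $\mathbf l$. Each new cell is a union of two old cells. Points with the same $\beta$-label come from the same old cell, so the condition on $\beta$ still holds.

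Let $p^*$ be the smallest cut of $\mathbf k$ that is at least $\max(p,a+b)$. Then $p\mid p^*$ and $p^*\le\kappa(a+b)$.

For an interval $J$, let $n(J)$ count the marked $\beta$-labels with $y\in J$. Consider one interval $J=[ib,(i+1)b)$ of the new partition. If $n(J)\le D$, every cell over $J$ satisfies (I): points sharing $\alpha$ have distinct $\beta$-labels, and the cell has at most $Dn(J)\le r$ survivors.

If $n(J)>D$, let $J'$ be a half of $J$ with the smaller count, and put $\mu(J)=\min\{n(J'),D\}$. There are two kinds of cells over $J$.

1. *The cell meets a marked block at $p^*$.* Delete its survivors with $y\in J'$. The remainder lies in an old cell and satisfies (I). At most $\min\{Dn(J'),r\}=D\mu(J)$ points are deleted.

   A marked block meets $O(\kappa)$ windows. If $z$ lies in that block and $y\in J$, then $x\equiv z-y$ lies in an arc modulo $M$ of length at most $p^*+b=O(\kappa a)$. This allows $O(\kappa)$ values of $\lfloor x/a\rfloor$. There are thus $O(\kappa^2r)$ cells of this kind over $J$.

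2. *The cell meets no marked block at $p^*$.* Its points lie in marked classes modulo $p^*$, and these classes are distinct because the diameter is below $p^*$. So the cell has at most $r$ points.

   Call an $\alpha$-label *crowded* if more than $D$ marked classes modulo $p^*$ reduce to it modulo $p$. At most $r/D=D$ labels are crowded, and only they can violate (I). Delete the survivors that have a crowded label and $y\in J'$. This restores (I). Each pair of a window and a crowded label loses at most $\mu(J)$ points, for a total of at most $5\kappa rD\mu(J)$.

Altogether, $O(\kappa^2rD\mu(J))$ points are deleted over $J$.

**Summation.** Consider the potential $\sum_J\min\{2n(J),D\}$, taken over the current partition of the $y$-axis. It starts at no more than $2r$, and merging never increases it. If $n(J)>D$, both $J$ and its larger half contribute $D$, so the merge lowers the potential by at least $\mu(J)$. The sum of $\mu(J)$ over all doublings of $b$ is therefore at most $2r$. The same holds for $a$, and the total number of deletions is $O(\kappa^2r^2D)$.

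At the end, $a+b>M/4$, so $a,b>M/12$. Each window then has at most 144 cells, and (I) leaves $O(\kappa r^2)$ survivors. Adding the deleted points proves the lemma. ∎

### B.3 Completing the Proof

**Upper bound.** For $j<h$, let $p_j$ and $q_j$ be the largest cuts of the two shapes that do not exceed $c_j$. Then $m_{j+1}=\operatorname{lcm}(p_j,q_j)$. By A2, $c_j\le\kappa m_j$. One of $p_j,q_j$ equals $c_j$. If the other is smaller, it is at most $m_j<N$, and the next cut of its shape exceeds $c_j$. Hence $p_j$ and $q_j$ differ by a factor of at most $\kappa$.

Let $Z_j$ be the set of points of $Z$ in a marked block at $p_j$ or $q_j$, and set $Z_h=Z$. For every $j\le h$, the set $Z_j$ lies in $2r$ intervals of length at most $\kappa m_j$. In particular, $|Z_0|\le2\kappa r$.

Points outside $Z_j$ lie in marked classes at both $p_j$ and $q_j$, so Lemma 2 applies to $Z_{j+1}\setminus Z_j$. Therefore
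$$|Z|\le|Z_0|+\sum_{j<h}|Z_{j+1}\setminus Z_j|=O(\kappa^2r^{5/2}h).$$

**Lower bound.** Consider $\{m_0,\dots,m_{h-1}\}$ and any cut $p$. The points below $p$ lie in the first block. If $m_j$ is the first point with $m_j\ge p$, then $p\le c_j$, so $p$ divides every later point. One block and two classes cover the set, and Lemma 1(a) gives dimension at least $h$. ∎

## C Proof of Theorem 3

The remaining lower bounds both use the following observation.

**Lemma 3.** *Let $X\subseteq[0,R)$. Suppose that at every cut $p$, the set $X\setminus[0,p)$ lies in $\lceil r/2\rceil$ classes. Let $\Lambda\ge R$ be a common multiple of all cuts below $R$. Then*
$$Z=\{x+i\Lambda:x\in X,\ 0\le i<\lfloor r/2\rfloor\}$$
*has $\lfloor r/2\rfloor|X|$ points and is covered by $r$ lines at every cut.*

*Proof.* The translates are disjoint. If $p<R$, translation by $\Lambda$ preserves classes and maps blocks to blocks, so $\lfloor r/2\rfloor$ blocks and $\lceil r/2\rceil$ classes suffice. If $p\ge R$, each translate meets at most two blocks. ∎

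**Upper bound.** Since $k,l$ are multiplicatively independent, their vectors of prime exponents are not proportional. Hence there is a prime $\pi$ for which the $\pi$-parts of $k$ and $l$ are $k^\alpha$ and $l^\beta$, with $\alpha\ne\beta$ in $[0,1]$. By symmetry, assume $\alpha>\beta$.

For $j<h$, let $p,q$ be the largest powers of $k,l$ not exceeding $m_j$. Then
$$m_{j+1}\ge\operatorname{lcm}(p,q)\ge q\,\frac{p^\alpha}{q^\beta}\ge\frac{m_j^{1+\alpha-\beta}}{kl}.$$
The integers $m_j$ also increase strictly. After $O_{k,l}(1)$ steps, $\log m_j$ therefore grows geometrically. Thus $h=O_{k,l}(\log\log N)$, and Theorem 2 applies.

**Lower bound.** Treat every power of $k$ or $l$ as a cut, and put $b=\lfloor\sqrt r/2\rfloor\ge1$. We build $X$ in rounds. A round starts with an integer $R$ exceeding all points chosen so far. Initially $R=3b^2kl$.

Let $G\le R^2$ be the least common multiple of the cuts below $R$, and put $R_0=R$. For $s=1,\dots,b$, let $p_s$ be the least power of $k$ with $p_s\ge R_{s-1}$, and let $q_s$ be the least power of $l$ with $q_s\ge bp_s$. Add to $X$ the grid
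$$\Gamma_s=\{G(ip_s+jq_s):1\le i,j\le b\},$$
and set $R_s=3bGq_s$.

The grid has $b^2$ distinct points, all in $[R_{s-1},R_s)$. Moreover,
$$R_s\le3b^2kl\,G\,R_{s-1}\le R^3R_{s-1}.$$
The next round starts with $R_b\le R^{4b}$.

We now check the hypothesis of Lemma 3. A cut below the initial $R$ divides every point, and a cut at or above the final bound exceeds every point. Any other cut $p$ lies in $[R_{s-1},R_s)$ for one index $s$ of one round. For this cut:

- All earlier grids lie in $[0,p)$.
- The grid $\Gamma_s$ occupies at most $b^2$ classes.
- Each later grid $\Gamma_{s'}$ of the same round occupies at most $b$ classes, because $p$ divides $p_{s'}$ or $q_{s'}$.
- All points of later rounds are divisible by $p$.

The number of classes is at most $b^2+b(b-1)+1\le2b^2\le r/2$.

After $J$ rounds, $|X|=b^3J$ and the bound satisfies $R\le(3b^2kl)^{(4b)^J}$. Lemma 3 applies with some $\Lambda\le R^3$, and its set fits in $[0,N)$ if $rR^3\le N$. For large $N$, this permits $J\ge\log\log N/(2\log(4b))$. Lemma 1(a) gives dimension at least $\lfloor r/2\rfloor b^3J$. Since $b\ge\sqrt r/4$ and $4b\le r$, this is at least $c\,r^{5/2}\log\log N/\log r$. ∎

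## D Proof of Theorem 4

Here every positive integer is a cut.

**Upper bound.** Take $Z$ from Lemma 1(b) and mark a cover at each cut. Let $F(M)$ be the largest number of points of $Z$ in a union of $r$ intervals, each containing at most $M$ integers. Clearly $F(1)\le r$.

For an integer $M$, the marked blocks at the cut $M$ contain at most $F(M)$ points. An interval of length $2M$ has at most two points in each class. Hence $F(2M)\le F(M)+2r^2$, and so
$$F(M)\le5r^2\log M\qquad(M\ge2).\tag{4}$$

We use (4) to find a much smaller useful cut. Take $r$ intervals attaining $F(M)$. Let $\Delta$ be the product of the positive differences of all pairs of points of $Z$ that lie in a common interval. Then $\log\Delta\le\frac12F(M)^2\log M$.

The binomial coefficient $\binom{2n}{n}\ge2^n$ divides $\operatorname{lcm}(1,\dots,2n)$. Taking $n=\lfloor\log\Delta\rfloor+1$ shows that some integer
$$p\le2\log\Delta+2\le A(\log M)^3,\qquad A=27r^4,$$
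does not divide $\Delta$. The points in each interval are then distinct modulo $p$. At most $r^2$ of the chosen points lie in marked classes, and the rest lie in marked blocks. Therefore
$$F(M)\le r^2+F\big(A(\log M)^3\big).\tag{5}$$

Put $N_0=N$ and $N_{j+1}=\log N_j$. As long as $N_{j+1}\ge64A$, inequality (5) gives $F(N_j^4)\le r^2+F(N_{j+1}^4)$. After at most $\log^*N$ steps we reach $N_j<2^{64A}$, where (4) gives $F(N_j^4)=O_r(1)$. Thus $|Z|\le r^2\log^*N+O_r(1)$.

**Lower bound.** Put $w=\lceil r/2\rceil\ge2$, $\Lambda_0=1$ and $\Lambda_{j+1}=(w\Lambda_j)!$. Define
$$X=\{i\Lambda_j:1\le i<w,\ 0\le j<J\},$$
which has $(w-1)J$ points.

Fix a cut $p$. The levels with $w\Lambda_j\le p$ lie in $[0,p)$. The first remaining level occupies at most $w-1$ classes, and $p$ divides every point of the later levels. So $X\setminus[0,p)$ lies in $w$ classes.

Apply Lemma 3 with $R=w\Lambda_{J-1}$ and $\Lambda=\Lambda_J$. It produces
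$$\lfloor r/2\rfloor(w-1)J=\Big\lfloor\frac{(r-1)^2}4\Big\rfloor J$$
points below $a_J$, where $a_j=w\Lambda_j$.

Finally, $a_{j+1}=w\,a_j!\le a_j^{a_j+1}$. For $j\ge1$ we have $a_j\ge4$, and hence $\log(a_{j+1}^3)\le a_j^3$. It follows that $\log^*a_J\le J+O_r(1)$. We can therefore take $J=\log^*N-O_r(1)$ while keeping $a_J\le N$. Lemma 1(a) completes the proof. ∎
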